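# Deep Metric Learning with Proxies: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy-based deep metric learning (DML) replaces constraints between samples by a loss that compares each sample with trained vectors. We determine when this replacement can be sound, over all losses of that form. Suppose that some available embedding keeps intra-class distances at most $a$ and inter-class distances at least $b$. If $b/a>\sqrt3$, an explicit loss with $O(m)$ proxies per class guarantees violation probability $O(1/m)$, whatever the dimension and the number of classes. If $b/a<\sqrt3$, every proxy loss of size subexponential in the dimension has, on some two-class problem, a minimizer that misjudges almost a quarter of the pairs at every distance threshold. In any finite embedding space, the required size is characterized by an induced matching number. For linear embeddings and a fixed number of at least three classes, the threshold is $\sqrt2$. Below it, we give a distribution on which training with weight decay fails for every proxy loss, every number of proxies and every re-initialization rule.

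## 1. Introduction

DML seeks an embedding in which the distance between two samples reveals whether they share a label. Since pairs are expensive to train on, many methods compare each sample with a few learned *proxies* [2, 3, 4]. Gürbüz, Can and Alatan [1] ask what is gained by adding proxies. They express the goal of DML as a chance constraint on random pairs and bound the error of proxy training by a covering radius. Their algorithm, CCP, repeatedly re-initializes the proxies in order to reduce that radius.

Covering a class can take exponentially many proxies. An upper bound cannot tell us whether this cost comes from the analysis, from the particular loss, or from the use of proxies as such. We therefore ask: *how many proxies does the best possible proxy loss need in order to enforce the chance constraint?*

The answer changes abruptly with the margins. For two classes, two proxies per class suffice when $b/a>\sqrt3$. When $b/a<\sqrt3$, the proxies must carry a number of bits proportional to the size of the dataset, which can be exponential in the dimension. The lower bound assumes no convexity, continuity or boundedness, and it also covers deep classification heads.

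## 2. Related Work

Our contributions are $i)$ a sharp threshold for the class of all proxy losses, $ii)$ a combinatorial characterization of their required size, $iii)$ the threshold for linear embeddings, and $iv)$ a limitation of re-initialization.

**Proxy-based DML.** Proxy and centroid losses give upper bounds on triplet losses [2, 5], and cross-entropy has been related to pairwise losses [6]. Several proxies per class are used in [3], and [1] supports this practice with covering bounds. These are sufficient conditions for particular losses. We know of no earlier lower bound that applies to all proxy losses.

**Consistency and sample complexity.** Our criterion is a pairwise version of realizable $H$-consistency [7]. The bounds of [8] count training comparisons. The obstruction studied here persists when the distribution is known exactly.

**Geometric summaries.** Agarwal and Sharathkumar [9] prove a $\sqrt2$ barrier for streaming approximation of the diameter. We borrow their use of nearly orthogonal antipodal pairs. Proxies are optimized with the whole dataset in view, so our lower bound needs a different argument. Our upper bound uses the step of Gilbert's algorithm that underlies coresets for polytope distance [10].

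**Containers.** Graphs without large induced matchings have few maximal independent sets [11]. We need a version for two nested graphs. Its proof combines the fingerprints of Kleitman and Winston [12] with the degree dichotomy of Yannakakis [13]. Related container results appear in [14].

**Weight decay and noise.** Tsikouras et al. [15] show that second-order stationary points of smooth regularized losses ignore irrelevant Gaussian inputs. We adapt this idea to nonsmooth losses with a proximal term, and show that pairwise constraints can require the ignored inputs.

## 3. Notation and Problem Definition

Samples $(x,y)$ are drawn from a distribution $P$, with labels in $[C]$ and $C\ge2$. An embedding $f$ maps $x$ into a metric space $U$, which is $\mathbb R^D$ unless stated otherwise. Fix $0<a<\beta<b$ and write
$$g=\sqrt{b^2-a^2}.$$

Two labelled points of $U\times[C]$ are **compatible** if they have equal labels and distance at most $a$, or different labels and distance at least $b$. They **conflict** if they have equal labels and distance at least $\beta$, or different labels and distance at most $\beta$. Conflicting points are incompatible.

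Let $V_\beta(f)$ be the probability that two independent embedded samples conflict. The chance constraint of [1] is $V_\beta(f)\le\varepsilon$.

Let $R(f)$ be the expected contrastive loss [16], which charges $(\mathrm{dist}-a)_+$ for equal labels and $(b-\mathrm{dist})_+$ for different labels. We call $f$ **feasible** if $R(f)=0$. The points in the support of a feasible embedding are pairwise compatible.

A **proxy loss** is any family of measurable functions $\ell_\rho:U\times[C]\to[0,\infty)$. It may depend on $U$, the margins, $\beta$ and the label frequencies $\pi_c$. Training minimizes
$$L(f)=\inf_\rho\ \mathbb E\,\ell_\rho(f(x),y). \tag{3.1}$$
This covers the proxy objectives of [1, 2, 3], regularizers on $\rho$, and classification heads. It also covers the full-batch loss of [4], through the identity $\log z=\min_{\tau>0}(\tau z-\log\tau-1)$.

The **error** of a proxy loss is
$$\operatorname{err}_\beta(\ell)=\sup\{V_\beta(f'):\ f\text{ is feasible and }L(f')\le L(f)\}, \tag{3.2}$$
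where the supremum is over $P$, $f$ and $f'$. Equivalently, it is the worst violation probability of a minimizer of $L$ over a model family that contains a feasible embedding.

The **capacity** $d$ of the loss is the VC dimension of the sets $\{v:\ell_\rho(v)\le t\}$, as $\rho$ and $t$ vary, maximized over label frequencies. If $\rho$ has $B$ bits, then $2^d\le2^B(d+1)$, so $d=O(B)$. In particular, $m$ proxies per class at fixed precision give $d=O(mCD)$, however the loss is computed. With $p$ real parameters and $T$ arithmetic operations, comparisons and exponentials, $d=O(p^2T^2)$ [17, Theorem 8.14].

## 4. Method

We first show how a violation can be hidden from any loss of small capacity. We then find the margins for which Euclidean space permits this, and prove that it is essentially the only obstruction. All proofs are in the appendix.

### 4.1. Hiding Violations from a Proxy Loss

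A **system of $k$ switches of width $\omega$** consists of labelled points $v_{i,j}^{\pm}$, for $i\in[k]$ and $j\in[\omega]$, such that:

- the labels of $v^+_{i,j}$ and $v^-_{i,j}$ do not depend on $i$;
- any two of the points are compatible, except possibly when they have the same $i$ and opposite signs.

Choosing one sign for each switch gives a feasible configuration. A small loss cannot record all these choices.

**Lemma 4.1.** *Consider a system of $k$ switches of width $\omega\le2$, with $k$ even, and a proxy loss of capacity $d$. There are a uniform distribution on $\omega k$ samples, a feasible $f$, and an embedding $f'$ with $L(f')\le L(f)$ that puts mass at least*
$$\frac1{2\omega}\Big(1-O\big(\sqrt{d/k}\big)\Big)$$
*on each of the $2\omega$ points of a single switch.*

Here and below, the constant in $O(\sqrt{d/k})$ is absolute. Strict inequality between the losses cannot hold in this generality, since a constant loss is allowed.

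### 4.2. The Threshold

**Theorem 4.2.**

*(i) Suppose $b>\sqrt3\,a$. Choose $\beta\in(\sqrt2\,a,\ g)$ and set $\gamma=\min\{\beta/2-a/\sqrt2,\ (g-\beta)/4\}$. For all $D$, $C$ and $m\ge1$, there is a loss with $m+1$ proxies per class such that*
$$\operatorname{err}_\beta(\ell)\le\frac{8a^2}{\gamma^2m}.$$
*Its error is zero when $m\ge C-1$.*

*(ii) Suppose $b<\sqrt3\,a$. Set $\eta=(3a^2-b^2)/(a^2+b^2)$ and let $k\le\frac12e^{\eta^2(D-1)/2}$ be a positive even integer. For every proxy loss of capacity $d$, there are a balanced two-class dataset of size $2k$, a feasible $f$, and an $f'$ with $L(f')\le L(f)$ such that*
$$V_{\beta'}(f')\ge\frac14-O\big(\sqrt{d/k}\big)\qquad\text{for every }\beta'>0 .$$

The loss in (i) is explicit. Each class has a center proxy $o_c$ and $m$ further proxies with convex hull $K_c$. For $c\ne c'$, let $q\in K_c$ and $q'\in K_{c'}$ be a closest pair, and put
$$h_{cc'}(u)=\Big\langle u-\frac{q+q'}2,\ \frac{q-q'}{\|q-q'\|}\Big\rangle .$$
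This signed distance does not depend on which closest pair is chosen. Set $h_{cc'}=0$ if the hulls meet. With $\psi_\gamma(t)=\min\{1,t_+/\gamma\}$, define
$$\ell_\rho(u,c)=\pi_c\,\psi_\gamma\Big(\|u-o_c\|-\frac a{\sqrt2}\Big)+\sum_{c'\ne c}\pi_{c'}\,\psi_\gamma\Big(\frac g2-\gamma-h_{cc'}(u)\Big). \tag{4.1}$$
Additional proxies help by improving the separating hyperplanes. They do not have to cover the classes.

Part (ii) also separates proxies from *anchor samples*, whose embeddings are computed by $f$ itself. If $V_\beta(f)>\varepsilon$, a random anchor has positive contrastive loss against the population with probability greater than $\varepsilon$. Hence $\lceil\varepsilon^{-1}\log(|\mathcal F|/\delta)\rceil$ anchors exclude all such members of a finite family $\mathcal F$, with probability at least $1-\delta$. The family in (ii) has two members. Replacing anchors by trained proxies, as is done between Eqs. (4.10) and (4.11) of [1], can therefore raise the number required from a constant to an exponential.

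### 4.3. Characterizing the Required Capacity

Let $k(U)$ be the largest size of a system of width-one switches in which every pair $v_i^+,v_i^-$ conflicts. Such a system is a matching of conflicts that is induced in the incompatibility graph.

**Theorem 4.3.** *Let $U$ be a finite metric space with $k=k(U)\ge1$.*

*(i) Every proxy loss of capacity $d$ has $\operatorname{err}_\beta(\ell)\ge\frac12-O(\sqrt{d/k})$.*

*(ii) Some proxy loss of capacity $O\big(C^2k\log^2(C|U|)\big)$ has $\operatorname{err}_\beta(\ell)=0$. Its parameter is a list of $O\big(C^2k\log(C|U|)\big)$ entries, each a labelled point or a blank.*

For fixed $C$, the best achievable error thus falls from nearly $1/2$ to zero within a polylogarithmic factor in capacity.

In Euclidean space, $k$ is a packing number. Let $\Lambda_D(\eta)$ be the largest number of unit vectors in $\mathbb R^D$ with pairwise inner products at most $\eta$ in absolute value. Let $N_D(t)$ be the largest number of points with all pairwise distances in $[1,t]$. These equal $1$ when $\eta<0$ and $t<1$, respectively.

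**Proposition 4.4.** *We have $k(\mathbb R^D)=\max\{k_+,k_-\}$, where*
$$k_+=\Lambda_D\Big(\frac{2a^2}{\beta^2}-1\Big),\qquad N_{D-1}\Big(\frac a{\sqrt{b^2-\beta^2}}\Big)\le k_-\le N_D\Big(\frac a{\sqrt{b^2-\beta^2}}\Big).$$
*In particular, $k(\mathbb R^D)=1$ if $\sqrt2a<\beta<g$, and $k(\mathbb R^D)=e^{\Theta(D)}$ if $\beta<\sqrt2a$ or $\beta>g$.*

Every $U\subset\mathbb R^D$ has $k(U)\le k(\mathbb R^D)$, with equality if it contains an optimal system. For fixed-precision embeddings, $\log|U|=O(D)$. The two bounds of Theorem 4.3 then differ by a factor polynomial in $C$ and $D$.

### 4.4. Linear Embeddings

Definition (3.2) takes the worst case over model families. The family of all linear maps has its own threshold.

Consider inputs $x=(t,s,s\xi)\in\mathbb R^D$, where $t$ and $s$ are independent fair bits and $\xi\in\mathbb R^{D-2}$. Let
$$y=1\ \text{ if }s=0,\qquad y=2+t\ \text{ if }s=1. \tag{4.2}$$
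Write a linear embedding as $W=[w_1,w_2,A]\in\mathbb R^{D\times D}$. If $A=0$, the two points of class 1 are at distance $\|w_1\|$, and so are classes 2 and 3. Each of these two kinds of pair has probability $1/8$. Therefore
$$A=0\quad\Longrightarrow\quad V_{\beta'}(W)\ge\tfrac18\ \text{ for every }\beta'>0. \tag{4.3}$$

**Theorem 4.5.**

*(i) Suppose $b>\sqrt2\,a$ and $\beta\in(a,g)$. There is a $[0,1]$-valued loss, with a number of proxies independent of $D$, that satisfies $V_\beta\le2L$. It attains $L=0$ on every family that contains a feasible embedding and is closed under orthogonal projections of the output.*

*(ii) Suppose $b<\sqrt2\,a$, and let $k\le N_{D-2}(a/g)=e^{\Theta(D)}$ be a positive even integer. Let $\ell$ be $[0,1]$-valued, and let $d$ be the capacity of $(x,y)\mapsto\ell_\rho(Wx,y)$ with parameter $(\rho,W)$. There is a distribution of the form (4.2) with a feasible linear embedding such that*
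$$\inf_{W:\,A=0}L(W)\le\inf_WL(W)+O\big(\sqrt{d/k}\big).$$

### 4.5. Re-initializing the Proxies

A round of CCP with weight decay $\mu>0$ and proximal weight $\lambda\ge0$ ends at a local minimizer $W_r$ of
$$\mathbb E\,\ell^{(r)}(Wx,y)+\frac\mu2\|W\|_F^2+\frac\lambda2\|W-W_{r-1}\|_F^2, \tag{4.4}$$
where $\ell^{(r)}$ is the loss at the final proxies of that round. We allow $\ell^{(r)}$ to be any nonnegative measurable function for which (4.4) is finite at $W_r$. This covers every number of proxies and every selection rule, with the proxies trained or frozen.

**Theorem 4.6.** *Let $b<\sqrt2\,a$ and $0<\sigma^2<\mu/(\lambda+\mu)$. In (4.2), let $\xi\sim\mathcal N(0,\sigma^2I)$ be independent of $(t,s)$.*

*(i) Some $W^*$ with $\|W^*\|_F^2=a^2+b^2+b^2/(4\sigma^2)$ has $V_\beta(W^*)\le e^{-\Omega(D)}$ and $R(W^*)\le e^{-\Omega(D)}$.*

*(ii) Put $\kappa=\lambda/((\lambda+\mu)(1-\sigma^2))<1$. Every sequence of rounds satisfies*
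$$\|A_r\|_F\le\kappa^r\|A_0\|_F,\qquad R(W_r)\ge\tfrac18\big(b-a-\sqrt2\,\sigma\kappa^r\|A_0\|_F\big).$$
*If $\lambda=0$, every local minimizer has violation probability at least $1/8$ at every threshold.*

Independent noise moves two samples apart, which the pairwise constraints can exploit. A proxy loss sees one sample at a time, so it does at least as well when the noise is frozen at its most favorable value.

## 5. Numerical Illustration

We report no experiments, but evaluate the bounds at the margins $a=1$, $b=1.4$.

**Dimension.** For $D=512$, Theorem 4.2(ii) applies to every even $k$ up to $2\cdot10^{13}$. The worst-case capacity requirement is therefore linear in the dataset size at all practical sizes.

**Re-initialization.** Take $\lambda=2\cdot10^{-4}$ and $\mu=10^{-4}$, as in [1], with $\sigma^2=1/4$. Then $\kappa=8/9$ and $\liminf_rR(W_r)\ge0.05$. By comparison with $W^*$, every global minimizer of the contrastive loss with the same weight decay has $R\le2.5\cdot10^{-4}+e^{-\Omega(D)}$.

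## 6. Conclusion

Above the margin ratio $\sqrt3$, $O(1/\varepsilon)$ proxies per class enforce the chance constraint. Below it, every proxy loss needs exponential capacity, at a rate set by a packing number. Linear embeddings have threshold $\sqrt2$, and re-initialization does not in general remove the obstruction.

These are worst-case results about training objectives, and they do not address early stopping or unseen classes. The loss in Theorem 4.3(ii) need not be efficiently computable. The bound in Theorem 4.5(i) is exponential in $C^2$, so the linear threshold remains open when $C$ grows with $D$.

## References

[1] Y. Z. Gürbüz, O. Can, A. A. Alatan. Deep metric learning with chance constraints. WACV 2024.

[2] Y. Movshovitz-Attias et al. No fuss distance metric learning using proxies. ICCV 2017.

[3] Q. Qian et al. SoftTriple loss: Deep metric learning without triplet sampling. ICCV 2019.

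[4] S. Kim, D. Kim, M. Cho, S. Kwak. Proxy anchor loss for deep metric learning. CVPR 2020.

[5] T.-T. Do et al. A theoretically sound upper bound on the triplet loss for improving the efficiency of deep distance metric learning. CVPR 2019.

[6] M. Boudiaf et al. A unifying mutual information view of metric learning: Cross-entropy vs. pairwise losses. ECCV 2020.

[7] P. Long, R. Servedio. Consistency versus realizable H-consistency for multiclass classification. ICML 2013.

[8] N. Alon et al. Optimal sample complexity of contrastive learning. arXiv:2312.00379. See also D. Arvanitakis et al., Optimal VC dimension of contrastive learning with margin, arXiv:2609.38834.

[9] P. K. Agarwal, R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. SODA 2010.

[10] B. Gärtner, M. Jaggi. Coresets for polytope distance. SoCG 2009.

[11] E. Balas, C. S. Yu. On graphs with polynomially solvable maximum-weight clique problem. Networks, 1989.

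[12] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. Discrete Mathematics, 1982.

[13] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. JCSS, 1991.

[14] M. Chudnovsky, Ajaykrishnan E S, D. Lokshtanov. (Treewidth, clique)-boundedness and poly-logarithmic tree-independence. arXiv:2510.15074. See also A. Nikabadi, P. Rzążewski, Induced packing treewidth, arXiv:2607.07595.

[15] N. Tsikouras, Y. Pantis, I. Mitliagkas, C. Tzamos. A derandomization framework for structure discovery. arXiv:2510.19382.

[16] C.-Y. Wu et al. Sampling matters in deep embedding learning. ICCV 2017.

[17] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge, 1999.

[18] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

[19] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

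## A. Appendix

### A.1. Standard Facts

**Halving.** Given at most two set systems of VC dimension at most $d$ on $[2n]$, with $d\ge1$, there are a partition into halves $I^+,I^-$ and an integer $\Delta=O(\sqrt{dn})$ such that every member $S$ satisfies
$$\big|\,|S\cap I^+|-|S\cap I^-|\,\big|\le\Delta. \tag{A.1}$$
To see this, split each pair $\{2i-1,2i\}$ using an independent random sign $\epsilon_i$. Then apply the bound $\mathbb E\sup_S|\sum_{i\le n}\epsilon_i\mathbf 1_S(z_i)|=O(\sqrt{dn})$ [18, §8.3] to the odd and the even indices of each system.

**Packing.** For $0<\eta<1$, the cap $\{x:\langle x,e\rangle\ge\eta\}$ has measure at most $e^{-D\eta^2/2}$ on the unit sphere of $\mathbb R^D$ [19, Lemma 2.2]. The double caps around a maximal packing cover the sphere, so
$$\Lambda_D(\eta)\ge\tfrac12e^{D\eta^2/2}. \tag{A.2}$$

**Feasible classes.** Let $S_c$ be the support of class $c$ under a feasible embedding, ignoring classes of frequency zero. By Jung's theorem, $S_c$ lies in a ball of radius $a/\sqrt2$. Moreover,
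$$\operatorname{dist}(\operatorname{conv}S_c,\operatorname{conv}S_{c'})\ge g\qquad(c\ne c'). \tag{A.3}$$
Indeed, write two hull points as $\mathbb EX$ and $\mathbb EX'$ for independent $X\in S_c$ and $X'\in S_{c'}$. The total variance of each is half the mean squared distance between two independent copies, hence at most $a^2/2$. Thus
$$\|\mathbb EX-\mathbb EX'\|^2=\mathbb E\|X-X'\|^2-\operatorname{Var}X-\operatorname{Var}X'\ge b^2-a^2.$$

### A.2. Proof for Lemma 4.1

Write $k=2n$. In the dataset below, each of the $2\omega$ positions $(j,\pm)$ has mass $1/(2\omega)$. The label frequencies, and hence the loss, are therefore fixed in advance.

For each $j$, the sets $\{i:\ell_\rho(v^-_{i,j})\le t\}$ have VC dimension at most $d$. Choose $I^\pm$ and $\Delta$ by (A.1). The samples are the pairs $(i,j)$. Define their labels and their embedding $f$ by placing $(i,j)$ at $v^\pm_{i,j}$ when $i\in I^\pm$. Then $f$ is feasible. We may assume $n>\omega\Delta$, since otherwise the claim is vacuous.

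Fix $\rho$. For each $j$, sort the values $\ell_\rho(v^-_{i,j})$ as $x_1\le\dots\le x_n$ over $i\in I^+$, and as $y_1\le\dots\le y_n$ over $i\in I^-$. The sublevel set at $t=y_{l+\Delta}$ has at least $l+\Delta$ elements in $I^-$, hence at least $l$ in $I^+$. Thus
$$x_l\le y_{l+\Delta}\qquad(l\le n-\Delta).$$

Remove from $I^+$ the last $\Delta$ indices in each of the $\omega$ orderings. The remaining set $J$ has at least $n-\omega\Delta$ elements. For each $j$, we have an injection $\tau_j:J\to I^-$ with
$$\ell_\rho(v^-_{i,j})\le\ell_\rho(v^-_{\tau_j(i),j}).$$

We now move samples in two steps. Neither step changes a label or increases the loss at $\rho$.

1. For $i\in J$ and $j\in[\omega]$, move sample $(\tau_j(i),j)$ to $v^-_{i,j}$. Each switch in $J$ now carries a group of $2\omega$ samples, one at each of its points.
2. Move all these groups onto the switch $i\in J$ that minimizes $\sum_j\big(\ell_\rho(v^+_{i,j})+\ell_\rho(v^-_{i,j})\big)$.

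The resulting embedding $f_\rho$ puts mass at least $(1-\omega\Delta/n)/(2\omega)$ on each point of one switch, and $L(f_\rho)\le\mathbb E\,\ell_\rho(f(x),y)$. Only finitely many embeddings occur as $f_\rho$. Let $f'$ minimize $L$ among them. Taking the infimum over $\rho$ gives $L(f')\le L(f)$. ∎

### A.3. Proof for Theorem 4.2

**(i)** Write (4.1) as $\ell_\rho(u,c)=\sum_{c'}\pi_{c'}\phi_{cc'}(u)$. We claim that every conflicting pair $(u,c),(u',c')$ satisfies
$$\phi_{cc'}(u)+\phi_{c'c}(u')\ge1.$$
If $c=c'$, one of the two points is at distance at least $\beta/2\ge a/\sqrt2+\gamma$ from $o_c$, so its term equals $1$. If $c\ne c'$, then
$$h_{cc'}(u)+h_{c'c}(u')\le\|u-u'\|\le\beta.$$
One summand is at most $\beta/2\le g/2-2\gamma$, so again its term equals $1$. Taking expectations over independent pairs gives
$$V_\beta(f')\le2L(f')\qquad\text{for every }f'. \tag{A.4}$$

Now let $f$ be feasible. Choose $o_c$ by Jung's theorem, so that the center terms vanish. For each class, draw an independent sequence $u_{c,1},u_{c,2},\dots$ of embedded samples. At stage $j$, use the first $j$ of them as proxies.

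Fix $c\ne c'$ and let $w_j$ be the distance between their hulls at stage $j$. This sequence is nonincreasing and is at least $g$ by (A.3). It decreases by at most $2a$ in total, because both class hulls have diameter at most $a$.

Suppose that the next sample $u=u_{c,j+1}$ has $\phi_{cc'}(u)>0$ at stage $j$. Let $q,q'$ be the closest pair at that stage. Since $h_{cc'}(q)=w_j/2\ge g/2$, we get $\langle u-q,\ q-q'\rangle<-\gamma w_j$. Also $\|u-q\|\le a$, so $\gamma<a$. The point $q+(\gamma/a)(u-q)$ lies in the next hull. Using $w_j\ge g>a$, we obtain
$$w_{j+1}^2\le w_j^2-\frac{2\gamma^2w_j}a+\gamma^2\le w_j^2-\frac{\gamma^2w_j}a .$$
Hence $w_{j+1}\le w_j-\gamma^2/(2a)$, and this event occurs at most $4a^2/\gamma^2$ times.

Take expectations and sum over $c\ne c'$ with weights $\pi_c\pi_{c'}$. The expected population losses at stages $1,\dots,m$ sum to at most $4a^2/\gamma^2$. Some stage and some realization therefore have loss at most $4a^2/(\gamma^2m)$. Repeating proxies brings their number to $m$ without changing the hulls. Together with (A.4), this proves the error bound.

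If $m\ge C-1$, choose a closest pair between $\operatorname{conv}S_c$ and $\operatorname{conv}S_{c'}$ for every two classes, and use these points as proxies. Then $h_{cc'}\ge g/2$ on $S_c$, so $L(f)=0$.

**(ii)** By (A.2), there are unit vectors $e_1,\dots,e_k\in\mathbb R^{D-1}$ with $|\langle e_i,e_l\rangle|\le\eta$ for $i\ne l$. Put $\beta_0^2=(a^2+b^2)/2$ and define
$$v^\pm_{i,1}=\Big(\tfrac{\beta_0}2(\pm e_i,\,1),\ 1\Big),\qquad v^\pm_{i,2}=\Big(\tfrac{\beta_0}2(\mp e_i,\,-1),\ 2\Big).$$
Each switch is a square of side $\beta_0$, and a sign selects one diagonal.

The endpoints of a diagonal have different labels and squared distance $a^2+b^2$. Between different squares, equal labels have squared distance at most
$$\tfrac12\beta_0^2(1+\eta)=a^2,$$
and different labels have squared distance at least
$$\beta_0^2+\tfrac12\beta_0^2(1-\eta)=b^2.$$
Thus Lemma 4.1 applies with $\omega=2$.

Two sides of each square join equal labels, and two join different labels. At any threshold, at least two sides therefore conflict. They account for four ordered pairs of vertices, so $V_{\beta'}(f')\ge\frac14-O(\sqrt{d/k})$. ∎

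### A.4. Proof for Theorem 4.3

**(i)** The claim is vacuous for $k=1$. Otherwise, apply Lemma 4.1 to $2\lfloor k/2\rfloor$ conflicting switches of width one. Two conflicting points each receive mass at least $\frac12-O(\sqrt{d/k})$, which gives the bound.

**(ii)** Let $N=C|U|$ and $K=kC(C+1)/2$. Call a family of conflicting pairs *separated* if points from distinct pairs are always compatible. Grouping the pairs by their labels shows that a separated family has at most $K$ members. Let $\Gamma(v)$ denote the set of points incompatible with $v$.

Given a pairwise compatible set $I$, start with $Q=U\times[C]$. While $Q$ contains $M>0$ conflicting pairs, call $v\in Q$ *heavy* if $\Gamma(v)$ meets at least $M/(4K)$ of these pairs, and proceed as follows.

1. If $I$ contains a heavy point $v$, record $v$ and delete $\Gamma(v)$ from $Q$.
2. Otherwise, record a blank and delete all heavy points from $Q$.

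Both steps preserve $I\subseteq Q$. The first multiplies $M$ by at most $1-1/(4K)$.

After the second step, take a maximal separated family among the remaining conflicts. It has at most $2K$ endpoints, none of which was heavy. Every remaining conflict meets $\Gamma(v)$ for one of these endpoints $v$. For members of the family this holds because conflicts are incompatible, and for the others it holds by maximality. Hence at most $2K\cdot M/(4K)=M/2$ conflicts remain.

The procedure therefore stops within $T=\lceil8K\log N\rceil$ steps. Its record $\rho$ determines the final set $Q_\rho$ without reference to $I$. There are at most $(N+1)^T$ complete records, and each $Q_\rho$ is free of conflicts.

Define $\ell_\rho(v)=\mathbf 1(v\notin Q_\rho)$. Its capacity is $O(T\log N)$. Every conflict has an endpoint outside $Q_\rho$, so $V_\beta\le2L$. Taking $I$ to be the support of a feasible embedding shows that this embedding has $L=0$. ∎

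### A.5. Proof for Proposition 4.4

Write the two points of switch $i$ as $z_i\pm w_i$. Let $k_+$ and $k_-$ be the largest sizes of systems with equal and with different labels, respectively.

For equal labels, $\|w_i\|\ge\beta/2$, and all four distances between switches $i\ne l$ are at most $a$. The parallelogram law gives $\|w_i\pm w_l\|\le a$. If $\theta$ is the angle between $w_i$ and $w_l$, then
$$a^2\ge2\|w_i\|\|w_l\|(1+|\cos\theta|)\ge\tfrac12\beta^2(1+|\cos\theta|).$$
Conversely, unit vectors $e_i$ with $|\langle e_i,e_l\rangle|\le2a^2/\beta^2-1$ give the switches $\pm\beta e_i/2$. This proves the formula for $k_+$.

For different labels, $\|w_i\|\le\beta/2$, and
$$\|(z_i-z_l)\pm(w_i-w_l)\|\le a,\qquad \|(z_i-z_l)\pm(w_i+w_l)\|\ge b.$$
Averaging the squares over the two signs gives
$$b^2-\beta^2\le\|z_i-z_l\|^2\le a^2.$$
Conversely, points $z_i\in\mathbb R^{D-1}$ satisfying these bounds give the switches $(z_i,\pm\beta/2)$. This proves the bounds on $k_-$.

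For fixed $0<\eta<1$ and $t>1$, volume comparison bounds both packing numbers by $e^{O(D)}$. The lower bounds follow from (A.2), since the ratio of any two distances in such a packing is at most $\sqrt{(1+\eta)/(1-\eta)}$. ∎

### A.6. Proof for Theorem 4.5

**(i)** Put $\gamma=\min\{\beta-a,\ g-\beta\}/4$. Let $\rho$ range over configurations of at most $(1+2a/\gamma)^{C(C-1)/2}$ proxies per class, with intra-class distances at most $a$ and inter-class distances at least $g$. Writing $\rho_c$ for the proxies of class $c$, define
$$\ell_\rho(u,c)=\psi_\gamma\big(\operatorname{dist}(u,\rho_c)-\gamma\big).$$
A point of loss less than $1$ is at distance less than $2\gamma$ from a proxy of its class. Two such points cannot conflict, so $V_\beta\le2L$.

Given a feasible $f$, project its output onto the span of the differences of closest pairs between class hulls. This span has dimension at most $C(C-1)/2$. Intra-class distances remain at most $a$. By (A.3), each pair of classes is separated by a slab of width $g$ whose normal lies in the span, so inter-class distances remain at least $g$.

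Maximal $\gamma$-separated subsets of the projected supports have the permitted size, by volume comparison. Used as proxies, they give zero loss.

**(ii)** Write $k=2n$, and choose $\xi_1,\dots,\xi_k\in\mathbb R^{D-2}$ with pairwise distances in $[g,a]$. For a parameter $(\rho,W)$, put
$$p_i=\ell_\rho\big(W(0,1,\xi_i),2\big),\qquad q_i=\ell_\rho\big(W(1,1,\xi_i),3\big).$$
Apply (A.1) to the sets $\{i:q_i\le\tau\}$, over all $\rho$, $W$ and $\tau$. In (4.2), take $\xi=\xi_i$ with $i$ uniform on $I^+$ in class 2 and uniform on $I^-$ in class 3. The map $\operatorname{diag}(a,b,I)$ is feasible because $a^2+g^2=b^2$.

Fix $(\rho,W)$. Integrating (A.1) over $\tau\in[0,1]$ gives $\sum_{I^+}q_i\le\sum_{I^-}q_i+\Delta$. Some $l\in I^+$ therefore satisfies
$$p_l+q_l\le\frac1n\sum_{I^+}p_i+\frac1n\sum_{I^-}q_i+\frac\Delta n .$$
The map $[w_1,\ w_2+A\xi_l,\ 0]$ leaves class 1 unchanged and has loss at $\rho$ at most $\Delta/(4n)$ above that of $W$. Taking infima completes the proof. ∎

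### A.7. Proof for Theorem 4.6

Let $\xi'$ be an independent copy of $\xi$.

**(i)** Take $W^*=\operatorname{diag}(a,b,\tau I)$ with $\tau^2=b^2/(4\sigma^2(D-2))$. It has the stated norm. Pairs involving class 1 are compatible. Every other pair is compatible whenever
$$Z:=\tau^2\|\xi-\xi'\|^2\in[b^2-a^2,\ a^2].$$
The variable $Z$ is a scaled $\chi^2_{D-2}$ variable. Its mean $b^2/2$ lies strictly inside this interval because $b^2<2a^2$. The exceptional event therefore has probability $e^{-\Omega(D)}$, which bounds $V_\beta(W^*)$. The pair loss has a second moment bounded independently of $D$, so Cauchy–Schwarz bounds $R(W^*)$.

**(ii)** Let $J\ge0$ be the objective (4.4), and write $W=W_r=[w_1,w_2,A]$. For small $\delta>0$, define the random matrix
$$W_\delta=\big[w_1,\ \ w_2+\sqrt\delta\,A\xi',\ \ \sqrt{1-\delta}\,A\big].$$
The vector $\sqrt\delta\,\xi'+\sqrt{1-\delta}\,\xi$ has the law of $\xi$ and is independent of $(t,s)$. Thus $(W_\delta x,y)$ has the law of $(Wx,y)$, and the data term of $J$ is unchanged in expectation. Expanding the quadratic terms gives
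$$\mathbb EJ(W_\delta)-J(W)=\frac\delta2\Big(\lambda\langle A,A_{r-1}\rangle-(\lambda+\mu)(1-\sigma^2)\|A\|_F^2\Big)+O(\delta^2).$$

By local minimality and Markov's inequality for $\|A\xi'\|^4$, we have $J(W_\delta)\ge J(W)$ outside an event of probability $O(\delta^2)$. Since $J\ge0$, the left side above is at least $-O(\delta^2)$. Dividing by $\delta$ and letting $\delta\to0$ yields
$$(\lambda+\mu)(1-\sigma^2)\|A_r\|_F^2\le\lambda\langle A_r,A_{r-1}\rangle .$$
By Cauchy–Schwarz, $\|A_r\|_F\le\kappa\|A_{r-1}\|_F$.

Finally, keep in $R$ only the two kinds of pair used for (4.3):
$$R(W)\ge\tfrac18(\|w_1\|-a)_++\tfrac18\,\mathbb E\big(b-\|w_1+A(\xi-\xi')\|\big)_+\ge\tfrac18\big(b-a-\sqrt2\,\sigma\|A\|_F\big).$$
This proves the bound on $R(W_r)$. If $\lambda=0$, then $A_r=0$ for $r\ge1$, and (4.3) applies. ∎
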